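# The Radius Path of s-Rectangular $L_p$ Robust MDPs: A Critical Discount Factor Separates Linear from Exponential Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Levy, Wang and Mannor showed that optimal policies of s-rectangular $L_p$ robust Markov decision processes (MDPs) are threshold policies. In a single Bellman update, a larger uncertainty radius can only add actions to the support. We determine when this remains true for the whole MDP. We take $1\le p<\infty$, $A\ge2$ actions, and radii that are common to all states and small enough that every kernel in the ball is valid. The critical discount factor is
$$\gamma_c=\frac{1}{1+(A-1)^{1/p}(1-A^{-1/p})}.$$
For $\gamma\le\gamma_c$, the sets of actions with positive advantage are nested in the radius, so they change at most $SA$ times in an MDP with $S$ states. For every $\gamma>\gamma_c$, there are MDPs in which one action enters and leaves the support $2^{\Omega(S)}$ times, and the support can evaluate any Boolean circuit. For $p=1$ and fixed rational $\gamma$, deciding whether an action has positive advantage at some radius is polynomial up to $\gamma_c$ and NP-hard above it. These examples involve very small advantages. Complete reversals between two actions are much rarer: their maximum number at a state is exactly $\lceil\gamma(1-A^{-1/p})/(1-\gamma)\rceil-1$, however large the state space.

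## 1 Introduction

A robust MDP optimizes against the worst model in an uncertainty set [1, 2]. The radius of that set is rarely known. One usually solves the problem at several radii and compares the resulting policies, so it matters how the optimal policy depends on the radius.

Building on the link between robustness and regularization [3], Kumar et al. [4] solved the Bellman update for s-rectangular $L_p$ balls. The greedy policy plays the actions whose Q-value exceeds a threshold, found by water pouring. With the Q-values fixed, increasing the radius lowers the threshold, and the actions enter one after another. It is natural to hope that the optimal policy behaves in the same way. Then there would be few supports to compare, and an action unused at a large radius could be discarded for all smaller ones.

Existing algorithms and hardness results treat either one Bellman update [5, 6] or one fixed uncertainty set [7, 8]. Exponentially long solution paths are known for parametric linear programs, support vector machines and the Lasso [9–11]. Those examples do not settle the question here, because a common radius is a very restricted parameter. In the sa-rectangular model of [4] with common radii, for instance, the optimal policy does not depend on the radius at all. We know of no earlier bound on the number of supports in the s-rectangular model.

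**Contributions** (all for common, valid radii and $1\le p<\infty$):

- We find the exact range of discount factors, $\gamma\le\gamma_c$, in which threshold policies are always nested in the radius.
- For every larger discount factor we construct paths with exponentially many supports. The examples have strictly positive kernels and need no reward uncertainty.
- We show that these paths can evaluate Boolean circuits. For $p=1$ this gives a polynomial versus NP-hard dichotomy at $\gamma_c$, and NP-hardness of tuning the radius above $\gamma_c$.
- We determine exactly how many times a state can switch completely between two actions.

## 2 Preliminary

### 2.1 Notations

There are $S$ states and $A\ge2$ actions, and $\gamma\in(0,1)$ is the discount factor. We fix $1\le p<\infty$ and its conjugate exponent $q$. We write $x_+=\max(x,0)$, entrywise for vectors, and
$$\kappa_q(v)=\min_{\omega\in\mathbb R}\|v-\omega\mathbf 1\|_q,\qquad H=\frac1{1-\gamma},\qquad D=\gamma H\,(1-A^{-1/p}).$$
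Thus $\gamma\le\gamma_c$ if and only if $(A-1)^{1/p}D\le1$.

### 2.2 Robust Markov Decision Processes

Let $R_0$ and $P_0$ be the nominal reward and kernel. At each state $s$, an adversary adds to $R_0(s,\cdot)$ a vector of $L_p$ norm at most $\alpha$. It also adds to $P_0(\cdot|s,\cdot)$ a matrix of entrywise $L_p$ norm at most $\beta$ whose rows, one per action, sum to zero. The radii $\alpha,\beta\ge0$ are the same at all states.

As in [4], we consider only *valid* radii, meaning that all the perturbed kernels are nonnegative. The optimal robust Bellman operator $\mathcal T^*$ is then a $\gamma$-contraction, and we denote its fixed point by $v^*$.

Put $Q^v(s,a)=R_0(s,a)+\gamma\sum_{s'}P_0(s'|s,a)v(s')$. For $b\in\mathbb R^A$ and $\sigma\ge0$, put
$$F_\sigma(b)=\max_{\pi\in\Delta_A}\{\langle\pi,b\rangle-\sigma\|\pi\|_q\}.$$
We use two results of [4, Theorems 2 and 3]. The first is
$$(\mathcal T^*v)(s)=F_\sigma(Q^v(s,\cdot)),\qquad\text{where }\sigma=\alpha+\gamma\beta\kappa_q(v).\tag{1}$$
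The second is that, for $\sigma>0$, $F_\sigma(b)$ is the unique solution $x$ of
$$\|(b-x\mathbf 1)_+\|_p=\sigma.\tag{2}$$

### 2.3 Active actions

The *advantage* of $a$ at $s$ is $Q^{v^*}(s,a)-v^*(s)$. We call $a$ *active* at $s$ if its advantage is positive.

Suppose $\sigma>0$ in (1). For $p>1$, the optimal policy is proportional to the $(p-1)$th power of the positive part of the advantage [4, Theorem 4]. Its support is therefore the active set. For $p=1$, the uniform policy on the active set is optimal. Moreover, by the equality case of Hölder's inequality, every optimal policy gives each active action probability at least $1/A$, and gives probability zero to actions with negative advantage.

The left side of (2) is strictly decreasing for $x\le\max_a b_a$. Hence
$$b_a>F_\sigma(b)\iff\|(b-b_a\mathbf 1)_+\|_p<\sigma.\tag{3}$$
For $\sigma>0$, equation (2) also shows that $a$ is the only active coordinate exactly when
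$$b_a-b_{a'}\ge\sigma\quad\text{for all }a'\ne a,\tag{4}$$
and in that case $F_\sigma(b)=b_a-\sigma$.

## 3 Method

We first replace the two radii by one number. For fixed $\sigma\ge0$, the map $v\mapsto(F_\sigma(Q^v(s,\cdot)))_s$ is a $\gamma$-contraction. Let $v_\sigma$ be its fixed point, and let $Q_\sigma=Q^{v_\sigma}$. The advantages *at $\sigma$* are the numbers $Q_\sigma(s,a)-v_\sigma(s)$.

**Lemma 1 (Effective radius).** *For valid $(\alpha,\beta)$, the equation $\sigma=\alpha+\gamma\beta\kappa_q(v_\sigma)$ has exactly one solution $\sigma(\alpha,\beta)\ge0$. This solution is nondecreasing in both arguments, and $v^*=v_{\sigma(\alpha,\beta)}$.*

**Lemma 2 (Slopes).** *For every $(s,a)$, the function $\sigma\mapsto Q_\sigma(s,a)+\gamma H\sigma$ is convex, and its secant slopes lie in $[0,D]$.*

Both lemmas are proved in Appendix C.

### 3.1 Below the critical discount factor

**Theorem 1 (Nested supports).** *Let $\gamma\le\gamma_c$, and let $(\alpha,\beta)\le(\alpha',\beta')$ be valid radii. An action that is active at a state for $(\alpha,\beta)$ is also active there for $(\alpha',\beta')$. Hence the active sets change at most $SA$ times along any increasing path of valid radii.*

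*Proof.* By Lemma 2, each difference $Q_\sigma(s,a')-Q_\sigma(s,a)$ is $D$-Lipschitz in $\sigma$. There are $A-1$ actions $a'\ne a$, so
$$n(\sigma)=\|(Q_\sigma(s,\cdot)-Q_\sigma(s,a)\mathbf 1)_+\|_p$$
is Lipschitz with constant $(A-1)^{1/p}D\le1$. Therefore $n(\sigma)-\sigma$ is nonincreasing. By (3), $a$ is active exactly when this quantity is negative. Lemma 1 completes the proof. ∎

### 3.2 Above the critical discount factor

Theorem 1 cannot be extended to any larger discount factor, and the bound becomes exponential immediately.

**Theorem 2 (Exponential path).** *Let $\gamma>\gamma_c$. There is $\theta=\theta(p,A,\gamma)>0$ such that, for every $S\ge5$, some nominal model with $S$ states has the following properties.*

1. *Its rewards lie in $[-1,1]$, and all its transition probabilities are at least $\theta/S$. In particular, every $\beta\le\theta/S$ is valid.*
2. *With $\alpha=0$ and $\beta$ increasing through $(0,\theta/S]$, the advantage of one fixed action at one fixed state alternates between positive and negative at least $2^{\lfloor(S-5)/6\rfloor}$ times.*

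*The same alternation occurs with $\beta=0$ and $\alpha$ increasing through $(0,1]$.*

**Theorem 3 (Circuits).** *Let $\gamma>\gamma_c$, and let $C$ be a Boolean circuit with $n$ inputs and $m$ gates of fan-in at most two. There is a model with $S=O(n+m)$ states that satisfies item 1 of Theorem 2 and has a pair $(s,a)$ with the following properties for $\alpha=0$.*

1. *There are disjoint nonempty open intervals $J_x\subset(0,\theta/S]$, indexed by $x\in\{0,1\}^n$, such that for $\beta\in J_x$ the action $a$ is active at $s$ if and only if $C(x)=1$.*
2. *If $C$ is unsatisfiable, then $a$ is inactive at $s$ for every $\beta\in[0,\theta/S]$.*

*Proof outline.* A state with $A$ equally good actions pays the penalty $\sigma A^{-1/p}$ per step, whereas a state with one dominant action pays $\sigma$. Above $\gamma_c$, the accumulated difference is large enough to hold an action exactly at its threshold for a whole interval of radii. A state containing such an action works as a rectifier. Repeated folding with rectifiers produces all $2^n$ sign patterns, and further rectifiers compute AND and OR. Appendix D gives the full proofs of both theorems. ∎

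For $p=1$ and fixed $A$, the growth rate $2^{\Theta(S)}$ is the true worst case (Proposition 1, Appendix D).

### 3.3 Complete reversals

The advantages in Theorem 2 are exponentially small in $S$, or smaller. For $p=1$ they still move the probability of the action between $0$ and at least $1/A$. For $p>1$, the probability itself is very small. We next ask how often a policy can change completely.

A state has *$N$ reversals* if there are two actions $a\ne a'$ and an increasing sequence of $N+1$ valid radius pairs at which its active set is alternately $\{a\}$ and $\{a'\}$.

**Theorem 4 (Reversals).** *For every $\gamma\in(0,1)$, the maximum number of reversals at a state, over all models with $A$ actions, is exactly $\lceil D\rceil-1$. It is attained with $\lceil D\rceil+2$ states, a strictly positive kernel and $\alpha=0$.*

*Proof outline.* The gap between two Q-values is a difference of convex functions, each with a slope range of length at most $D$. Every reversal uses more than two units of the combined range $2D$. Placing the reversals at widely separated scales makes the cost of each arbitrarily close to two. Appendix E gives the details. ∎

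**Table 1: Worst-case dependence on the radius**

| $p$ | $A$ | $\gamma_c$ | Support changes at $\gamma=0.9$ | Maximum reversals at $\gamma=0.9$ |
|---|---|---|---|---|
| 1 | 2 | $2/3$ | $2^{\Theta(S)}$ | 4 |
| 1 | 10 | $10/91$ | $2^{\Theta(S)}$ | 8 |
| 2 | 2 | $\approx0.773$ | $2^{\Omega(S)}$ | 2 |
| 2 | 10 | $\approx0.328$ | $2^{\Omega(S)}$ | 6 |

## 4 Time complexity

By [4], solving at one radius costs about as much as solving a non-robust MDP. Questions about a range of radii can be much harder.

The problem EVER-ACTIVE takes a rational nominal model, a valid rational radius $\bar\beta$ and a pair $(s,a)$. It asks whether $a$ is active at $s$ for $\alpha=0$ and some $\beta\in[0,\bar\beta]$.

**Theorem 5 (Dichotomy).** *Fix $p=1$, $A\ge2$ and a rational $\gamma\in(0,1)$.*

1. *If $\gamma\le A/(A^2-A+1)$, then EVER-ACTIVE is solvable in polynomial time.*
2. *Otherwise it is NP-hard, even when all input numbers have $O(\log S)$ bits.*

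*In the second case, tuning the radius is also NP-hard. Let $\pi_\beta$ be the optimal policy that is uniform on the active sets. Given an initial state and a validation reward with values in $\{0,1\}$, it is NP-hard to distinguish the following two cases under the nominal kernel:*

- *$\pi_\beta$ has validation return $0$ for all $\beta\in(0,\bar\beta]$;*
- *$\pi_\beta$ has validation return at least $1/A$ for some $\beta\in(0,\bar\beta]$.*

The proof is in Appendix F. The reduction also works for $p>1$, but one of its constants may then be irrational, so we state the theorem only for $p=1$.

## 5 Conclusion and future work

The monotone structure of water pouring survives dynamic programming exactly up to the discount factor $\gamma_c$. Above it, listing the supports along the radius path can take exponential time, although complete reversals remain limited by the horizon. Two questions remain open: an upper bound on the number of support changes for $p>1$, and the corresponding results for balls that are cut by the probability simplex.

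## A How to read the appendix

Appendix B credits related results and borrowed ideas. Appendix C proves Lemmas 1 and 2, and converts examples stated in terms of $\sigma$ into examples with kernel uncertainty. Appendix D proves Theorems 2 and 3, Appendix E proves Theorem 4, and Appendix F proves Theorem 5.

## B Related Work

**Robust Bellman updates.** Equations (1) and (2) come from [4], which builds on [3] and, for $p=2$, on [15]. The homotopy method of [5] follows one $L_1$ update as its budget varies, and meets only polynomially many breakpoints. There the value function is held fixed, whereas here it moves with the radius.

**Solution paths.** The closest lower bounds are [9–11]. Disser and Skutella [12] showed that exponentially long paths in flow problems can encode NP-hard questions. Our setting differs in that the parameter multiplies the same regularizer at every state. This restriction is what produces both the critical discount factor and the bound on reversals.

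**Rectifier networks.** Doubling the number of oscillations by folding is a standard idea; see [13]. Representing a rectifier network by a difference of convex functions is also known [14]. The new ingredient is the threshold gate of Lemma 4, which realizes a rectifier for every finite $p$ and every $\gamma>\gamma_c$.

## C Effective radius

*Proof of Lemma 2.* For a stationary policy $\pi$, let $J^\pi(s)$ be its nominal return. Let $\Omega^\pi(s)$ be the expected discounted sum of $\|\pi(\cdot|s_t)\|_q$ under the nominal kernel. By dynamic programming,
$$v_\sigma(s)=\max_\pi\{J^\pi(s)-\sigma\Omega^\pi(s)\}.\tag{5}$$
On the simplex, $A^{-1/p}\le\|\cdot\|_q\le1$. Hence $HA^{-1/p}\le\Omega^\pi(s)\le H$. It follows that $v_\sigma(s)+H\sigma$ is a maximum of affine functions with slopes in $[0,H(1-A^{-1/p})]$. Averaging over $P_0(\cdot|s,a)$ and multiplying by $\gamma$ gives the claim. ∎

In particular, $v_\sigma$ is continuous in $\sigma$.

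*Proof of Lemma 1.* Let $\sigma=\alpha+\gamma\beta\kappa_q(v^*)$. By (1), $v^*=v_\sigma$, so $\sigma$ solves the equation. Conversely, if $\sigma$ is any solution, then (1) gives $\mathcal T^*v_\sigma=v_\sigma$. Thus $v_\sigma=v^*$, and this determines $\sigma$.

Now let $(\alpha,\beta)\le(\alpha',\beta')$, and put $\sigma'=\sigma(\alpha',\beta')$. The continuous function $\sigma\mapsto\alpha+\gamma\beta\kappa_q(v_\sigma)-\sigma$ is nonnegative at $0$ and nonpositive at $\sigma'$. Its unique zero therefore lies in $[0,\sigma']$. ∎

**Lemma 3 (Embedding).** *Let $0<\theta\le1-\gamma$ and $g=\gamma(1-\theta)$. Let $(P,R)$ have $S$ states and rewards in $[-1,1]$, and let $u_\sigma$ be its regularized value at discount $g$. Assume that $\max u_\sigma-\min u_\sigma\ge1$ for $\sigma\in[0,1]$. Consider the model with discount $\gamma$ given by*
$$R_0=R,\qquad P_0(s'|s,a)=(1-\theta)P(s'|s,a)+\theta/S.$$
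*Then the following hold.*

1. *The two models have the same advantages at every $\sigma$.*
2. *Every $\beta\le\theta/S$ is valid, and satisfies $\sigma(0,\beta)\le1$.*
3. *Put $\bar\sigma=\gamma\theta/(2S)$. There is a continuous, strictly increasing map $B:(0,\bar\sigma]\to(0,\theta/S]$ such that $\sigma(0,B(\sigma))=\sigma$.*

*Proof.* Let $\bar u$ be the average of the entries of $u_\sigma$, and let $c=\gamma\theta\bar u/(1-\gamma)$. The Q-values of $u_\sigma+c\mathbf 1$ in the new model exceed those of $u_\sigma$ in the old model by $\gamma c+\gamma\theta\bar u=c$. Since $F_\sigma$ commutes with adding constants, $v_\sigma=u_\sigma+c\mathbf 1$. This proves item 1.

Each entry of a kernel perturbation is at least $-\beta$, so every $\beta\le\theta/S$ is valid. For $\alpha=0$ we then have $\|v^*\|_\infty\le H$, and hence $\kappa_q(v^*)\le SH$. Thus $\sigma(0,\beta)\le\gamma\theta H\le1$, which proves item 2.

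For $\sigma\le1$ we have $\kappa_q(v_\sigma)\ge\kappa_\infty(v_\sigma)\ge1/2$. Define $B(\sigma)=\sigma/(\gamma\kappa_q(v_\sigma))$. This map is continuous and is at most $\theta/S$ on $(0,\bar\sigma]$. Lemma 1 gives $\sigma(0,B(\sigma))=\sigma$. Since $\sigma(0,\cdot)$ is nondecreasing, $B$ is strictly increasing. ∎

## D Threshold gates

Let $\gamma>\gamma_c$. Fix $\theta\in(0,1-\gamma]$ small enough that $g=\gamma(1-\theta)>\gamma_c$. We build a model with discount $g$ and then apply Lemma 3. Throughout the construction, $H$, $D$ and $v_\sigma$ refer to the discount $g$, and $\sigma\in[0,1]$. Put
$$\lambda=\frac1{(A-1)^{1/p}D}\in(0,1),\qquad c=g(1-\lambda),\qquad\tau=\sigma(A-1)^{-1/p}=\lambda D\sigma.$$
The inequality $\lambda<1$ is the only place where $g>\gamma_c$ is used.

### D.1 Absorbing states

At the absorbing state $o$, all actions have reward $0$. At the absorbing state $k_r$, where $r\in[0,1]$, action 1 has reward $r$ and the others have reward $r-1$. By (2) and (4),
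$$v_\sigma(o)=-H\sigma A^{-1/p},\qquad v_\sigma(k_r)=H(r-\sigma).\tag{6}$$

We start with the four states $o,k_0,k_r,k_1$, where
$$0<r\le(1-A^{-1/p})\,\frac{\gamma\theta}{4S}$$
and $S$ is the final number of states. Since $v_\sigma(k_1)-v_\sigma(k_0)=H\ge1$, the assumption of Lemma 3 holds.

Every later state has transitions only to earlier states. Adding it therefore leaves all earlier values unchanged.

### D.2 The gate

A *signal* is a function
$$e(\sigma)=\langle\mu-\nu,v_\sigma\rangle,$$
where $\mu$ and $\nu$ are distributions on the existing states. Signals are continuous in $\sigma$.

If $e_1,\dots,e_j$ are signals and $\sum_i|c_i|\le1$, then $\sum_ic_ie_i$ is a signal. To represent it, swap $\mu_i$ and $\nu_i$ whenever $c_i<0$, mix with weights $|c_i|$, and put the remaining mass on $k_0$ in both distributions.

The *gate* $G(\mu,\nu)$ is a new state with zero rewards and the following transitions:

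- action 1 moves according to $\lambda\delta_{k_0}+(1-\lambda)\mu$;
- each other action moves according to $\lambda\delta_o+(1-\lambda)\nu$.

Define
$$\xi_\sigma(y)=F_\sigma(cy-\tau,0,\dots,0)+\tau.$$

**Lemma 4 (Gate).** *Let $e=\langle\mu-\nu,v_\sigma\rangle$.*

1. *The function $\xi_\sigma$ vanishes on $(-\infty,0]$ and is strictly increasing on $[0,\infty)$.*
2. *For $\sigma\in(0,1]$, the advantage of action 1 at $G(\mu,\nu)$ has the same sign as $e$.*
3. *$v_\sigma(G(\mu,\nu))-v_\sigma(G(\nu,\nu))=\xi_\sigma(e)$. Thus $\xi_\sigma(e(\sigma))$ becomes a signal at the cost of two new states.*

*Proof.* For $\sigma=0$ we have $\xi_0(y)=cy_+$, so item 1 is clear. Let $\sigma>0$.

If $y\le0$, then $x=-\tau$ solves (2) for $b=(cy-\tau,0,\dots,0)$, because $(A-1)\tau^p=\sigma^p$. Hence $\xi_\sigma(y)=0$. If $y>0$, then the first coordinate is active by (3).

Now suppose that a coordinate is at or above the threshold $F_\sigma(b)$. Raising it strictly increases the left side of (2) at that threshold, so it strictly raises the threshold. This proves item 1.

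At $G(\mu,\nu)$, actions $2,\dots,A$ share a Q-value $Q'$, which does not depend on $\mu$. By (6), action 1 has Q-value
$$Q'-g\lambda H(1-A^{-1/p})\sigma+ce=Q'-\tau+ce.$$
The value of the gate is therefore $Q'-\tau+\xi_\sigma(e)$, which gives item 3. The advantage of action 1 equals $ce$ when $e\le0$, and is positive by (3) when $e>0$. This gives item 2. ∎

From now on, $\xi(e)$ denotes the signal $\sigma\mapsto\xi_\sigma(e(\sigma))$.

### D.3 Folding

Start from the two signals
$$e_0=v_\sigma(o)-v_\sigma(k_r)=H\big((1-A^{-1/p})\sigma-r\big),\qquad d_0=v_\sigma(k_r)-v_\sigma(k_0)=Hr.$$
Define
$$e_{j+1}=\frac{2\xi(e_j)+2\xi(-e_j)-\xi(d_j)}5,\qquad d_{j+1}=\frac{\xi(d_j)}5.$$
Each step costs six states. By Lemma 4, every $d_j$ is positive on $[0,1]$. The ratio $t_j=e_j/d_j$ is therefore continuous, and
$$|t_j|=1\ \Rightarrow\ t_{j+1}=1,\qquad\qquad t_j=0\ \Rightarrow\ t_{j+1}=-1.\tag{7}$$

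**Lemma 5 (Sign patterns).** *For each $n\ge0$, there are closed intervals $I_x\subset[0,\bar\sigma]$, indexed by $x\in\{0,1\}^n$, with nonempty disjoint interiors and the following properties.*

1. *In the interior of $I_x$, for $1\le j\le n$, the signal $e_{j-1}$ is positive if $x_j=1$ and negative if $x_j=0$.*
2. *The ratio $t_n$ equals $1$ at one endpoint of $I_x$ and $-1$ at the other.*

*Proof.* For $n=0$, take the interval $[0,\,2r/(1-A^{-1/p})]$. It lies in $[0,\bar\sigma]$ by the choice of $r$.

Suppose $I_x$ has been constructed at level $n$. Let $I_{x1}$ run from the endpoint where $t_n=1$ to the nearest zero of $t_n$ in $I_x$. Let $I_{x0}$ run from the other endpoint to the zero nearest to that endpoint. These two intervals have disjoint interiors, on which $e_n$ is positive and negative respectively. Their endpoint values of $t_{n+1}$ are given by (7). ∎

*Proof of Theorem 2.* Let $n=\lfloor(S-5)/6\rfloor$. Build $e_n$, and add one gate whose input is $e_n$. This uses $6n+5$ states. Add copies of $o$ until there are $S$ states.

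By Lemma 5, $e_n$ takes both signs in the interior of each of the $2^n$ intervals $I_x$. By Lemma 4, so does the advantage of action 1 at the last gate.

Now apply Lemma 3. The map $B$ transfers these alternations, in order, to kernel radii in $(0,\theta/S]$. The claim for reward radii follows from $\sigma(\alpha,0)=\alpha$. ∎

### D.4 Circuits

*Proof of Theorem 3.* Push all negations to the inputs, which increases the size by at most a constant factor. We represent each wire by a nonnegative signal, and read a positive value as "true".

The literals $x_j$ and $\neg x_j$ are represented by $\xi(e_{j-1})$ and $\xi(-e_{j-1})$. For nonnegative signals $y$ and $z$, put
$$\mathrm{OR}(y,z)=\frac{\xi(y)+\xi(z)}2,\qquad\mathrm{AND}(y,z)=\frac12\left[\xi\Big(\frac y2\Big)-\xi\Big(\frac{y-z}2\Big)\right].$$
Both are nonnegative signals, and each costs four states. The first is positive exactly when $y>0$ or $z>0$. The second vanishes if $y=0$ or $z=0$, and is positive otherwise, by item 1 of Lemma 4.

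Feed the output wire into one last gate $s$, and let $a=1$. For $\sigma\in(0,1]$, this action is active exactly when the output signal is positive.

In the interior of $I_x$, the literals encode $x$, so $a$ is active exactly when $C(x)=1$. Taking $J_x=B(\operatorname{int}I_x)$ proves item 1.

At an arbitrary $\sigma\in[0,1]$, at most one literal of each variable is positive. The circuit is monotone in its literals. Hence, if its output is positive, every assignment that makes the positive literals true satisfies $C$. For unsatisfiable $C$, the output therefore vanishes throughout $[0,1]$. No action is active at $\sigma=0$, and $\sigma(0,\beta)\le1$ for all $\beta\le\theta/S$ by Lemma 3. This proves item 2. ∎

### D.5 An upper bound for $p=1$

**Proposition 1.** *For $p=1$ and any $\gamma\in(0,1)$, the active sets change $O(SA\,2^{SA})$ times along any increasing path of valid radii.*

*Proof.* By Lemma 1, it suffices to count changes in $\sigma$. At each $\sigma$, some policy that is uniform on a subset of actions at every state attains (5) at all states. There are at most $2^{SA}$ such policies.

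By convexity, each of them is optimal on an interval of values of $\sigma$. On that interval, all $SA$ advantages are affine. Each therefore changes between positive and nonpositive at most once. ∎

## E Reversals

*Proof of Theorem 4, upper bound.* Suppose a state $s$ has $N\ge1$ reversals between $a$ and $a'$. By Lemma 1, the corresponding effective radii are nondecreasing. They are positive because the active sets are nonempty, and distinct because consecutive active sets differ. Write them as $0<\sigma_0<\dots<\sigma_N$.

By (4), the gap $Q_\sigma(s,a)-Q_\sigma(s,a')$ is alternately at least $\sigma_i$ and at most $-\sigma_i$ at these points. Its secant slopes $m_i$ on $[\sigma_{i-1},\sigma_i]$ therefore alternate in sign, and
$$|m_i|\ge\frac{\sigma_i+\sigma_{i-1}}{\sigma_i-\sigma_{i-1}}>1.$$

By Lemma 2, $m_i=f_i-h_i$ for two nondecreasing sequences with values in $[0,D]$. Extend them by $f_0=h_0=0$ and $f_{N+1}=h_{N+1}=D$, so that $m_0=m_{N+1}=0$. Then
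$$2N<2\sum_{i=1}^N|m_i|=\sum_{i=0}^N|m_{i+1}-m_i|\le\sum_{i=0}^N\big[(f_{i+1}-f_i)+(h_{i+1}-h_i)\big]=2D.$$
Hence $N\le\lceil D\rceil-1$. ∎

*Proof of Theorem 4, lower bound.* Let $N=\lceil D\rceil-1$. The case $N=0$ is trivial, so assume $N\ge1$. Choose $\theta\in(0,1-\gamma]$ so small that the value of $D$ at discount $g=\gamma(1-\theta)$ still exceeds $N$. Below, $H$, $D$ and $v_\sigma$ refer to $g$.

Let $S=N+3$ and $\bar\sigma=\gamma\theta/(2S)$. For a small $\eta\in(0,1)$, put
$$\sigma_j=\bar\sigma\,\eta^{2(N-j)}\quad(0\le j\le N),\qquad c_i=\eta\sigma_i\quad(1\le i\le N).$$
The states are $k_0$ and $k_1$ from Appendix D.1, absorbing states $z_1,\dots,z_N$, and a state $s$.

At $z_i$, action 1 has reward $0$ and the other actions have reward $-c_i$. If $i>j$, then $c_i\ge\sigma_j$, so (4) gives $v_{\sigma_j}(z_i)=-H\sigma_j$. If $i\le j$, then $c_i\le\eta\sigma_j$. Comparing with a state whose rewards are all zero then gives
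$$v_{\sigma_j}(z_i)=-H\sigma_j\big(A^{-1/p}+O(\eta)\big).$$
In both cases,
$$\frac{g\,\big(v_{\sigma_j}(z_i)-v_{\sigma_j}(k_0)\big)}{\sigma_j}=D\,\mathbf 1(i\le j)+O(\eta),\tag{8}$$
with no error term when $i>j$. The implied constants do not depend on $\eta$.

Put $w_1=1/N$ and $w_i=2/N$ for $i\ge2$. The weights with odd indices sum to at most one, and so do those with even indices. Define the actions at $s$ as follows.

- Action 1 has reward $0$, and moves to $z_i$ with probability $w_i$ for each odd $i$.
- Action 2 has reward $2\sigma_0$, and moves to $z_i$ with probability $w_i$ for each even $i$.
- Both actions put their remaining mass on $k_0$.
- Any further action copies the transitions of action 1 and has reward $-1$.

By (8),
$$\frac{Q_{\sigma_j}(s,1)-Q_{\sigma_j}(s,2)}{\sigma_j}=\begin{cases}-2,&j=0,\\ (-1)^{j+1}D/N+O(\eta),&1\le j\le N.\end{cases}$$
Since $D/N>1$, for small $\eta$ these ratios alternate in sign and exceed one in absolute value. By (4), the active set at $s$ alternates between $\{2\}$ and $\{1\}$. Lemma 3 realizes $\sigma_0,\dots,\sigma_N$ by increasing valid kernel radii, with a strictly positive nominal kernel. ∎

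## F Time complexity

*Proof of Theorem 5.* For $p=1$ we have $\gamma_c=A/(A^2-A+1)$.

**The case $\gamma\le\gamma_c$.** By Theorem 1, it suffices to compute the advantage exactly at $\bar\beta$.

There is an optimal policy that is uniform on a set $E_s$ of actions at each state $s$. A worst-case kernel for it moves mass $\bar\beta/(2|E_s|)$, for each action in $E_s$, from a maximizer of $v^*$ to a minimizer. Thus $v^*$ is the value of a discounted Markov chain with rational data of polynomial size. Its entries are therefore rationals of polynomial size.

Since $\gamma$ is fixed, value iteration with (1) reaches any polynomial number of correct bits in polynomial time. Continued fractions then recover $v^*$ exactly.

**The case $\gamma>\gamma_c$.** Apply Theorem 3 to an instance $C$ of circuit satisfiability, with $\bar\beta=\theta/S$. The action $a$ is active at $s$ for some radius if and only if $C$ is satisfiable.

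Choose $\theta$ rational. Then $\lambda$ is a fixed rational number, and $r$ can be a fixed rational multiple of $1/S$. Every gate input is a pair of distributions on $O(1)$ states, with probabilities from a fixed finite set. After the embedding of Lemma 3, all numbers have $O(\log S)$ bits. The construction takes polynomial time, so EVER-ACTIVE is NP-hard.

For the tuning statement, start at $s$, and let the validation reward be $1$ at $(s,a)$ and $0$ elsewhere. If $C$ is unsatisfiable, no $\pi_\beta$ plays $a$ at $s$, so every validation return is $0$. If $C$ is satisfiable, some $\pi_\beta$ plays $a$ at $s$ with probability at least $1/A$, and its validation return is at least $1/A$. ∎
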